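\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage}

\newcommand\R{\mathbb{R}}
\newcommand\F{\mathbb{F}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Miso{\underline{\mathcal M}^{iso}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Map}{Map}
\DeclareMathOperator{\St}{St}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]

\title{Continuous Clustering and the Prime Powers Dividing the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hierarchical clustering, stability, chaining, partition complex,
Sullivan conjecture.}

\begin{document}

\begin{abstract}
Single linkage, the scheme characterized by Carlsson and M\'emoli, is stable
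and ignores the order of the data, but on some inputs it merges all points at
once. We determine exactly how far this defect can be repaired. Let $Q$ be the
largest prime power dividing $2n$. Continuous, order independent hierarchical
clustering schemes for $n\geq3$ points which never return a trivial
dendrogram, and which recover all well separated partitions into at most $k$
clusters, exist in every Euclidean space if and only if $k<n-Q$. When $n$ is a
prime power they therefore fail to exist in high dimension even if no recovery
is demanded. Below the threshold, they can be chosen to satisfy the stability
and convergence estimates of single linkage up to an arbitrarily small error.
\end{abstract}

\maketitle

\section{Introduction}

Kleinberg \cite{Kle02} showed that three natural demands on a clustering
algorithm are incompatible. Carlsson and M\'emoli \cite{CM08} replaced
partitions by dendrograms, and his demands by functoriality, and found that
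exactly one scheme survives, namely single linkage. They proved that it is
stable and convergent. They also observed that the field widens when
functoriality is required only for isometries, which amounts to asking that
the order of the points play no role.

There is a good reason to search this wider field. Single linkage suffers from
chaining, and in the extreme case, for instance on equally spaced points of a
line, its dendrogram contains no cluster other than the points and the whole
set. We ask whether a stable scheme can avoid such total chaining altogether.
Two ideas govern the answer.

\medskip
\noindent{\bf Continuity:} The stability proof of \cite[Proposition 5.2]{CM08}
shows that each merge height of single linkage is a $1$-Lipschitz function of
the distances. We keep only continuity. A scheme which outputs one partition
and is continuous must be constant on connected families of data, so it is the
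passage to dendrograms that makes our question meaningful. A continuous scheme
which never chains totally defines a map from the space of data sets to the
space of shapes of dendrograms, the \emph{partition complex}.

\medskip
\noindent{\bf Symmetry:} Order independence makes this map equivariant for the
symmetric group. No permutation fixes a list of distinct points, so no single
data set presents an obstacle. Families of data sets do, and the obstacles
they present depend on the arithmetic of the number of points.

\medskip
Let $n\geq 3$ be the number of points and let $Q$ be the largest prime power
dividing $2n$. Our results are as follows.

(a) Continuous, order independent, nowhere trivial schemes which recover well
separated partitions into at most $k$ clusters exist in all dimensions exactly
when $k<n-Q$ (Theorem \ref{thm:main}). The largest admissible $k$ is
\[
\begin{array}{c|cccccccccc}
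n&6&8&9&10&12&15&30&1000&1001&1024\\ \hline
k&1&\text{none}&\text{none}&4&3&9&24&874&987&\text{none}
\end{array}
\]

(b) Below the threshold, the schemes exist on every metric space. They retain
the estimates of \cite[Section 5]{CM08} up to a small error (Theorem
\ref{thm:stab}).

(c) When $Q$ is prime, as it is for a set of $n$ of density one, the same
threshold holds for functors on abstract finite metric spaces (Theorem
\ref{thm:iso}). In the plane the arithmetic is different: without a recovery
condition, schemes on $n\geq5$ points exist exactly when $n$ is composite
(Theorem \ref{thm:plane}).

\medskip
The results of \cite{CM08} were developed further in \cite{CM10,CM13}.
Mart\'inez-P\'erez \cite{MP13} proved that adding unchaining conditions to
linkage algorithms generally destroys Gromov--Hausdorff stability; our lower
bound assumes nothing about the form of the algorithm. Kuroda, Dreveton,
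Grossglauser and Thiran \cite{KDGT26} recently showed that hierarchical
versions of Kleinberg's axioms have uncountably many solutions, all of which
detect sufficiently separated clusters. Their methods output trees without
heights and may be trivial.

Topological obstructions to continuous rules are familiar from social choice
\cite{Chi80} and from Ellis's work on statistical procedures \cite{Ell13}.
Prime power dichotomies are known for equivariant maps to spheres
\cite{Oza87,AK21}. The closest topological work is that of Arone, Dwyer and
Lesh \cite{ADL16}, who showed that the suspended partition complex has trivial
reduced Bredon homology, with suitable coefficients, unless $n$ is a prime
power. We use their analysis of fixed points and its completion in
\cite{AB21}, together with the method of building maps one $p$-subgroup at a
time from \cite{JMO92,Gro02}. We have not found the existence problem for the
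maps considered here, or the threshold $n-Q$, in the literature.

Section \ref{sec:shapes} describes the space of dendrograms, and Section
\ref{sec:groups} collects what we need about group actions. The main theorem
is proved in Section \ref{sec:results}. Stability and convergence are treated
in Section \ref{sec:stab}, and abstract metric spaces and the plane in Section
\ref{sec:iso}. Section \ref{sec:disc} lists what remains open.

\section{Dendrograms and their shapes}\label{sec:shapes}

Throughout, $N=\{1,\dots,n\}$ with $n\geq3$, $G$ is the symmetric group of
$N$, and $1\leq k\leq n-1$. We record a dendrogram on $N$ by its merge heights
$u(a,b)$, $a\neq b$. A partition \emph{occurs} in $u$ if it is the partition
at some scale. A partition is \emph{proper} if it is neither the discrete
partition $\hat0$ nor the one block partition $\hat1$. The dendrogram is
\emph{trivial} if no proper partition occurs, that is, if $u$ is constant.

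\begin{Definition}
The \emph{partition complex} $\Pi$ has the proper partitions of $N$ as its
vertices and the chains under refinement as its simplices. Let
$K\subseteq\Pi$ be the full subcomplex on the partitions with at most $k$
blocks; it is empty if $k=1$. Its cone $CK$, of dimension $k-1$, consists of
the nonnegative combinations $y=\sum t_\lambda\lambda$ supported on a chain in
$K$, with $|y|:=\sum t_\lambda\leq1$. The apex is $0$.
\end{Definition}

For a nonnegative combination $y$ supported on a chain, let $h_y(a,b)$ be the
sum of the $t_\lambda$ over those $\lambda$ which separate $a$ from $b$. A
nontrivial dendrogram can be written uniquely as
\[
u=\min u+(\max u-\min u)\,h_y,\qquad y\in\Pi,
\]
and a proper $\lambda$ occurs in $u$ exactly when $t_\lambda>0$. We call $y$
the \emph{shape} $\sh(u)$. It depends continuously on $u$, since
$y\mapsto h_y$ is a continuous injection of the compact space $\Pi$. This
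description of tree space is well known \cite{Rob04}.

For a metric space $Z$, let $F(Z,n)$ be the space of lists
$x=(x_1,\dots,x_n)$ of distinct points of $Z$, on which $G$ acts freely. Let
$\sep(x)$ be the smallest distance in $x$. A proper partition is
\emph{$\rho$-separated} for $x$ if every distance between points in different
blocks is at least $\rho$ times every distance within a block.

\begin{Example}[Truncated single linkage]\label{ex:sl}
Let $\varepsilon_x$ be the single linkage dendrogram of $x$, and let
$t(x)\geq\sep(x)$ be the first scale at which it has at most $k$ blocks. Put
$\varepsilon^k_x=\max(\varepsilon_x,t(x))$. Then
\[
\varepsilon_x^k=t(x)+h_{y(x)},
\]
where the coefficient of a vertex $\lambda$ of $K$ in $y(x)$ is the length of
the interval of scales on which $\lambda$ occurs in $\varepsilon_x$. Changing
all distances by at most $\eta$ changes $\varepsilon_x$, $t(x)$ and
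$\varepsilon^k_x$ by at most $\eta$. In particular $t$ and $y$ are continuous.
\end{Example}

\begin{Example}[Data with prescribed clusters]\label{ex:T}
Let $P_\lambda$ be the orthogonal projection of $\R^n$ onto the vectors which
are constant on the blocks of $\lambda$. Projections along a chain commute.
For $L>0$ and $y\in CK$ put $T_y=\exp(L\sum t_\lambda P_\lambda)$, and
consider the affinely independent points $T_ye_1,\dots,T_ye_n$. Fix $\lambda$
with $t_\lambda>0$, and let $\beta=\exp(L\sum t_{\lambda'})$, the sum being
over the $\lambda'$ strictly finer than $\lambda$. The eigenvalues of $T_y$
are at most $\beta$ on the kernel of $P_\lambda$ and at least
$\beta e^{Lt_\lambda}$ on its image. If $a,b$ share a block then
$P_\lambda(e_a-e_b)=0$, and otherwise $|P_\lambda(e_a-e_b)|\geq\sqrt{2/n}$.
Hence $\lambda$ is $(e^{Lt_\lambda}/\sqrt n)$-separated for these points.
\end{Example}

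\section{Group actions and fixed points}\label{sec:groups}

Let $p$ be a prime. For a finite group $W$, we write $O_p(W)$ for its largest
normal $p$-subgroup and $\rk_pW$ for the largest rank of an elementary abelian
$p$-subgroup. We write $EW$ for a contractible free $W$-complex with finite
skeleta, and $H^*_W$ for Borel equivariant cohomology.

\subsection{Fixed points of the partition complex}

\begin{Theorem}[{\cite[Proposition 6.2]{ADL16}, \cite[Corollary 6.8]{AB21}}]
\label{thm:fix}
Let $P\leq G$ be a $p$-group. If $P$ is elementary abelian of rank $j\geq0$
and acts freely on $N$ with $m$ orbits, then $\Pi^P$ is homotopy equivalent to
a wedge of spheres of dimension $j+m-3$ (it is empty if $j=m=1$). Otherwise
$\Pi^P$ is contractible.
\end{Theorem}

In particular $\Pi$, which has dimension $n-3$, is a wedge of
$(n-3)$-spheres.

\begin{Example}\label{ex:sphere}
Let $V=\F_p^j$, $j\geq1$, act by translation on $N=V\times\{1,\dots,m\}$. For
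$I\subseteq\{1,\dots,j\}$ and $J\subseteq\{1,\dots,m-1\}$, let $\lambda_{I,J}$
be the partition generated by $(v,i)\sim(v+e_s,i)$ for $s\in I$ and
$(v,i)\sim(v,i+1)$ for $i\in J$. It is $V$-invariant and has
\begin{equation}\label{eq:blocks}
p^{j-|I|}(m-|J|)
\end{equation}
blocks. These partitions form a Boolean lattice, so the proper ones span a
sphere $\Gamma\subseteq\Pi^V$ of dimension $j+m-3$.

Suppose $(j,m)\neq(1,1)$, and let $\lambda_0$ be the partition into the sets
$\{v\}\times\{1,\dots,m\}$. The invariant partitions finer than $\lambda_0$
correspond to partitions of $\{1,\dots,m\}$, and the coarser ones to subspaces
of $V$. Hence a maximal chain of the Boolean lattice through $\lambda_0$ gives
a maximal simplex of $\Pi^V$. The fundamental cycle of $\Gamma$ involves this
simplex, so it is nonzero in $\tilde H_*(\Pi^V;\F_p)$.
\end{Example}

\subsection{The Sullivan conjecture}

Let $X\to X^\wedge_p$ be the Bousfield--Kan completion. We use the following
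properties from \cite[Chapters I, IV, VI]{BK72}. Completion preserves
emptiness and contractibility, and $X\to X_p^\wedge$ is injective on mod $p$
homology. For a simply connected finite complex it tensors the homotopy groups
with $\Z_p$. It takes a finite wedge of circles to a $K(\pi,1)$ with $\pi$ a
finitely generated free pro-$p$ group.

Put $Y=\Map(EG,\Pi_p^\wedge)$, with $G$ acting by conjugation, and let
$\kappa:\Pi\to Y$ be the $G$-map given by constant maps. The generalized
Sullivan conjecture, applied to the finite complex $\Pi$, reads as follows.

\begin{Theorem}[\cite{Car91,DMN89,Lan92}]\label{thm:sull}
For every $p$-subgroup $P\leq G$, the map $\kappa:\Pi^P\to Y^P$ is the
composite of the completion $\Pi^P\to(\Pi^P)^\wedge_p$ with a weak equivalence
$(\Pi^P)^\wedge_p\to Y^P$.
\end{Theorem}

Together with Theorem \ref{thm:fix}, this gives
\begin{equation}\label{eq:contr}
Y^P\text{ is weakly contractible unless $P$ is elementary abelian and acts
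freely on }N.
\end{equation}

\subsection{Two estimates}

A \emph{$p$-universal} $W$-complex is one whose isotropy groups are $p$-groups
and in which every $p$-subgroup has a contractible fixed set. Every finite
group has one. The first estimate is standard; compare \cite{JMO92,Gro02}.

\begin{Lemma}\label{lem:van}
Let $E$ be a $p$-universal $W$-complex, let $E^s$ be the set of points with
nontrivial isotropy, and let $\mathcal A$ be a $\Z_{(p)}[W]$-module.
\begin{enumerate}
\item If $O_p(W)\neq1$, then $E^s$ is contractible.
\item $H^i_W(E,E^s;\mathcal A)=0$ for $i>\rk_pW$.
\item If $W=H\times\GL_j(\F_p)$ with $j\geq1$, then
$H^i_W(E,E^s;\mathcal A)=0$ for $i>\rk_pH+j-1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Call two $W$-spaces equivalent if they are connected by $W$-maps which are
ordinary homotopy equivalences. Let $\mathcal S_p(W)$ be the order complex of
the nontrivial $p$-subgroups $P$. The homotopy colimit of the spaces $E^P$
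maps to $E^s$ and to $\mathcal S_p(W)$, and shows that these are equivalent.

By Quillen \cite[Sections 2 and 3]{Qui78} (see \cite{TW91} for equivariance),
$\mathcal S_p(W)$ is contractible if $O_p(W)\neq1$, and it is always
equivalent to its subcomplex of elementary abelian subgroups, of dimension
$\rk_pW-1$. Moreover $\mathcal S_p$ takes products to joins, and
$\mathcal S_p(\GL_j(\F_p))$ is equivalent to the Tits building, of dimension
$j-2$. This proves (1). In (2) and (3) it shows that $E^s$ is equivalent to a
complex $B$ whose cone has dimension equal to the stated bound.

By Brown's theorem \cite[\S X.7]{Bro82}, $B\to\mathrm{pt}$ induces an
isomorphism in equivariant Tate cohomology with coefficients in $\mathcal A$.
So the Tate cohomology of $(CB,B)$ vanishes. In degrees above $\dim CB$ it
agrees with $H^*_W(CB,B;\mathcal A)=H^*_W(E,E^s;\mathcal A)$.
\end{proof}

The second estimate says that a dendrogram with many levels has few
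symmetries. Its hypothesis at $p=2$ is the reason that $Q$ is defined using
$2n$.

\begin{Lemma}\label{lem:tree}
Let $\sigma$ be a chain of $\ell\geq0$ proper partitions of an $m$-element
set, let $H$ be its stabilizer in the symmetric group, and let $b$ be the
number of blocks of the finest member of $\sigma\cup\{\hat1\}$. Suppose that
$O_p(H)=1$, and that $b\leq m-2$ if $p$ is odd and $b\leq m-3$ if $p=2$. Then
\[
\ell+\rk_pH\leq m-3.
\]
\end{Lemma}

\begin{proof}
Form the rooted tree whose levels $0,\dots,\ell+1$ are the sets of blocks of
the members of $\sigma\cup\{\hat0,\hat1\}$, starting from $\hat1$. Its
automorphism group is $H$. Let $c(z)$ be the number of children of an internal
vertex $z$. Put $\gamma(c)=\lfloor c/p\rfloor$ for $c\geq3$ and $\gamma(c)=0$
for $c\leq2$.

\smallskip
\noindent{\bf Claim:} if the automorphism group $H$ of a finite rooted tree
has $O_p(H)=1$, then $\rk_pH\leq\sum_z\gamma(c(z))$.

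\smallskip
We use induction. The product of the automorphism groups of the $c$ branches
at the root is normal in $H$, so each factor has trivial $O_p$. The quotient
embeds in a symmetric group of $p$-rank $\lfloor c/p\rfloor$. Since rank is
subadditive in extensions, only the case $c=p=2$, $H=H_0\wr\Z/2$ remains. Here
$H_0\neq1$, as $O_2(H)=1$. Thus $H_0$ contains an involution exchanging two
isomorphic sibling subtrees, and $\rk_2H_0\geq1$. If an elementary abelian
$2$-subgroup of $H$ is not contained in $H_0\times H_0$, its intersection with
$H_0\times H_0$ commutes with an element exchanging the factors, and so
embeds in $H_0$. Its rank is then at most $\rk_2H_0+1\leq2\rk_2H_0$. This
proves the claim.

Since $\sum_z(c(z)-1)=m-1$, we obtain
\[
m-1-\rk_pH\ \geq\ \sum_z\bigl(c(z)-1-\gamma(c(z))\bigr).
\]
A summand is $0$ if $c=1$. It is $1$ if $c=2$ or $(c,p)$ is one of $(3,2)$,
$(3,3)$, $(4,2)$, and it is at least $2$ in all other cases. Each of the
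levels $0,\dots,\ell$ therefore contributes at least $1$. If level $\ell$
contributed exactly $1$, its partition would have a single nonsingleton block,
of one of the listed sizes $c$, and $b=m-c+1$. The hypothesis on $b$ excludes
$c=2$ and $(3,2)$. In the cases $(3,3)$ and $(4,2)$, the symmetric group of
that block is normal in $H$ and has nontrivial $O_p$, which is also excluded.
So the sum is at least $\ell+2$.
\end{proof}

\section{Results}\label{sec:results}

A \emph{scheme} on a metric space $Z$ assigns a dendrogram $u_x$ on $N$ to
each $x\in F(Z,n)$. We call it \emph{$k$-admissible} if it satisfies the
following conditions.
\begin{description}
\item[(I)] Relabelling the points relabels the dendrogram:
$u_{gx}(ga,gb)=u_x(a,b)$ for $g\in G$.
\item[(II)] Each merge height $u_x(a,b)$ is continuous in $x$.
\item[(III)] No $u_x$ is trivial.
\item[(IV)] There is a $\rho>1$ such that every proper partition with at most
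$k$ blocks which is $\rho$-separated for $x$ occurs in $u_x$.
\end{description}
Condition (IV) becomes stronger as $k$ grows, and it is vacuous for $k=1$.

\subsection{Reduction to an extension problem}

A \emph{filling} is a $G$-map $\Phi:EG\times CK\to\Pi$ with $\Phi(e,y)=y$ for
all $y\in K$.

\begin{Proposition}\label{prop:red}
If a filling exists, then every metric space carries a $k$-admissible scheme.
Conversely, suppose that $k=1$ or $k\leq n-3$, and that $\R^d$ carries a
$k$-admissible scheme for every $d$. Then a filling exists.
\end{Proposition}

\begin{proof}
Let $\Phi$ be a filling. Since $G$ acts freely on the metrizable space
$F(Z,n)$, there is a $G$-map $c:F(Z,n)\to EG$. Fix $\delta>0$ and put
$\eta(x)=\delta\sep(x)$. With the notation of Example \ref{ex:sl}, define
\begin{equation}\label{eq:scheme}
u_x=\begin{cases}
\varepsilon^k_x&\text{if }|y(x)|\geq\eta(x),\\[2pt]
t(x)+\eta(x)\,h_{\Phi(c(x),\,y(x)/\eta(x))}&\text{if }|y(x)|\leq\eta(x).
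\end{cases}
\end{equation}
The formulas agree when $|y|=\eta$, so (I) and (II) hold. We have
$\max u_x-\min u_x=\max(|y|,\eta)>0$, which gives (III). Suppose that a vertex
$\lambda$ of $K$ is $(1+\delta)$-separated, and let $D\geq\sep(x)$ be the
largest diameter of a block. Then $\lambda$ occurs in $\varepsilon_x$
throughout $[D,(1+\delta)D)$. Hence $|y|\geq\eta$, and $\lambda$ occurs in
$u_x=\varepsilon^k_x$. This proves (IV).

For the converse, take a $k$-admissible scheme on $\R^d$ with $d>n$. Let $\St$
be the Stiefel manifold of linear isometric embeddings $v:\R^n\to\R^d$, on
which $G$ acts by $gv=v\circ g^{-1}$. In Example \ref{ex:T} take $L$ with
$e^{L/n}\geq\rho\sqrt n$. The map $x(v,y)=(vT_ye_a)_{a\in N}$ is equivariant,
and so is
\[
f:\St\times CK\to\Pi,\qquad f(v,y)=\sh(u_{x(v,y)}).
\]
By (IV), $\lambda$ lies in the support of $f(v,y)$ whenever
$t_\lambda\geq1/n$. For $y\in K$, let $w(y)\in K$ be the normalization of
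$\sum\max(t_\lambda-1/n,0)\lambda$. This sum is nonzero because a chain has at
most $n-2$ members. The support of $w(y)$ is contained in that of $y$ and in
that of $f(v,y)$. Straight line homotopies through $w(y)$ therefore deform
$f|_{\St\times K}$ equivariantly to the projection, and by homotopy extension
we may assume that it equals the projection.

As $\St$ is $(d-n-1)$-connected, it receives a $G$-map from the
$(d-n)$-skeleton of $EG$. Let $X_s$ be the union of $EG\times K$ with the
$s$-skeleton of $EG\times CK$. Letting $d$ grow, we see that the projection
$EG\times K\to\Pi$ extends equivariantly over every $X_s$.

If $n\leq4$, then $\Pi$ has dimension at most one, and an extension over $X_2$
extends to a filling. Let $n\geq5$, so that $\Pi$ is simply connected and
$k\leq n-3$. Let $\mathcal T_s$ be the nonempty set of classes, under
$G$-homotopy relative to $EG\times K$, of those extensions over $X_s$ which
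extend to $X_{s+1}$. The set $\mathcal T_1$ has one element. By obstruction
theory, each fibre of $\mathcal T_s\to\mathcal T_{s-1}$ has at most as many
elements as $H^s_G(CK,K;\pi_s\Pi)$. This group is zero for $s<n-3$. For
$s\geq n-3>\dim CK$ it is finitely generated and annihilated by $|G|$. Thus
all the $\mathcal T_s$ are finite, and their inverse limit is nonempty. An
element of the limit yields a filling by repeated homotopy extension.
\end{proof}

\subsection{The threshold theorem}

\begin{Theorem}\label{thm:main}
Let $n\geq3$ and $1\leq k\leq n-1$, and let $Q$ be the largest prime power
dividing $2n$.
\begin{description}
\item[(a)] If $k\geq n-Q$, then for all sufficiently large $d$ there is no
$k$-admissible scheme on $\R^d$.
\item[(b)] If $k<n-Q$, then every metric space carries a $k$-admissible
scheme.
\end{description}
\end{Theorem}

Note that $Q\geq3$. If $n$ is a prime power then $n-Q\leq0$. Otherwise $n=mQ$
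with $m\geq2$ when $Q$ is odd, and $n=mQ/2$ with $m\geq3$ when $Q$ is even, so
that $n-Q\geq n/3\geq2$.

\begin{proof}[Proof of (a)]
We may take $k=\max(1,n-Q)$. A scheme on $\R^d$ restricts to every subspace,
so by Proposition \ref{prop:red} it suffices to rule out a filling. Suppose
that one exists. Let $p$ be the prime dividing $Q$, and write $n=p^jm$ with
$p\nmid m$; then $j\geq1$. The adjoint of the filling gives a $G$-map
\[
f:CK\to Y,\qquad f|_K=\kappa.
\]
Take $V$ and $\Gamma$ as in Example \ref{ex:sphere}. If $j=m=1$, then $Y^V$ is
empty by Theorem \ref{thm:sull}, although it contains $f(0)$. In all other
cases, Example \ref{ex:sphere} and Theorem \ref{thm:sull} show that
$\kappa:\Gamma\to Y^V$ is nonzero on reduced mod $p$ homology. We obtain a
contradiction by showing that it is null-homotopic.

\smallskip
\noindent\emph{Case 1: $m=1$.} Here $N=V$, and a simplex $\sigma$ of $\Gamma$
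is a flag $U_0<\dots<U_r$ of proper nonzero subspaces. Let $R_\sigma$ be
generated by the translations and the linear maps $1+\varphi$ with
$\varphi(U_r)=0$ and $\varphi(V)\subseteq U_0$. It is a $p$-group which fixes
$\sigma$ pointwise and does not act freely on $N$. So $Y^{R_\sigma}$ is weakly
contractible by \eqref{eq:contr}, and it contains $\kappa(\sigma)$ and $f(0)$.
If $\sigma'$ is a face of $\sigma$, then $R_{\sigma'}\supseteq R_\sigma$ and
$Y^{R_{\sigma'}}\subseteq Y^{R_\sigma}$. We can therefore construct a homotopy
from $\kappa|_\Gamma$ to the constant $f(0)$ one simplex at a time, with
$\sigma$ moving inside $Y^{R_\sigma}\subseteq Y^V$.

\smallskip
\noindent\emph{Case 2: $m\geq2$ and $p$ is odd.} Here $k=n-p^j$. By
\eqref{eq:blocks}, a vertex of $\Gamma$ has at most $\max(n/p,\,n-p^j)=k$
blocks. So $\Gamma\subseteq K$, and $f|_{C\Gamma}$ is a null-homotopy in
$Y^V$.

\smallskip
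\noindent\emph{Case 3: $m\geq3$ and $p=2$.} Here $k=2^j(m-2)$. Call
$\lambda_{I,J}$ an \emph{atom} if $|I|+|J|=1$. By \eqref{eq:blocks}, the other
vertices of $\Gamma$ have at most
\[
2^j\max\Bigl(m-2,\ \frac{m-1}2,\ \frac m4\Bigr)=k
\]
blocks. Let $q:\Gamma\to(CK)^V$ be the simplicial map which sends the atoms to
the apex and fixes all other vertices. Then $f\circ q$ is null-homotopic in
$Y^V$, and it agrees with $\kappa$ outside the open stars of the atoms. These
open stars are disjoint.

The blocks of an atom $\alpha$ have at most two elements. Let $R_\alpha$ be
generated by $V$ and the transpositions of the two element blocks. These
transpositions commute and are permuted by $V$, so $R_\alpha$ is a $2$-group.
It does not act freely on $N$, and it fixes every $V$-invariant partition
coarser than or equal to $\alpha$. Thus both $\kappa$ and $f\circ q$ carry the
closed star of $\alpha$ in $\Gamma$ into $Y^{R_\alpha}$, which is weakly
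contractible by \eqref{eq:contr}. They are therefore homotopic on this star
relative to its link. Hence $\kappa|_\Gamma\simeq f\circ q$ in $Y^V$.
\end{proof}

\begin{proof}[Proof of (b)]
Now $n$ is not a prime power, $n\geq6$, and $k\leq n-4$. By Proposition
\ref{prop:red} it suffices to construct a filling. Fix a prime $p\leq n$ and a
$p$-universal $G$-complex $E$.

\smallskip
\noindent{\bf Claim:} the map $E\times K\to Y$, $(e,y)\mapsto\kappa(y)$,
extends to a $G$-map $E\times CK\to Y$.

\smallskip
We extend over the simplices of $CK$ containing the apex, in order of
increasing dimension and one orbit at a time. Such a simplex $D$ is the cone
on a chain $\sigma$ of $\ell\geq0$ vertices of $K$. It has dimension $\ell$,
and its stabilizer $H$ fixes it pointwise. We must extend an $H$-map from
$E\times\partial D$ to $E\times D$.

For this we run through the conjugacy classes of $p$-subgroups $P\leq H$, in
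order of decreasing size. Let $W=N_H(P)/P$, and let $E^{>P}$ consist of the
points whose isotropy group in $H$ strictly contains $P$. Normalizers grow in
$p$-groups, so $E^P$ is a $p$-universal $W$-complex whose singular set is
$E^{>P}$. The task at $P$ is to extend a $W$-map with values in $Y^P$ across
the pair
\begin{equation}\label{eq:pair}
\bigl(E^P\times D,\ \ E^P\times\partial D\,\cup\,E^{>P}\times D\bigr),
\end{equation}
all of whose relative cells are free.

If $Y^P$ is weakly contractible there is no obstruction. If $O_p(W)\neq1$,
then the inclusion in \eqref{eq:pair} is a homotopy equivalence by Lemma
\ref{lem:van}(1). As the relative cells are free, it has an equivariant
retraction, and again the map extends. So we may assume that $O_p(W)=1$ and
that $P=V$ is elementary abelian of rank $j\geq0$, acting freely with $m$
orbits. We have $m\geq2$, since $n$ is not a prime power. We will show that
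\begin{equation}\label{eq:goal}
H_W^{i+1-\ell}(E^V,E^{>V};\mathcal A)=0\qquad\text{for all }i\geq j+m-3
\end{equation}
and all $\Z_{(p)}[W]$-modules $\mathcal A$.

If $j=0$, then $W=H$ and $m=n$. Lemma \ref{lem:tree} gives
$\ell+\rk_pH\leq n-3$, and \eqref{eq:goal} follows from Lemma
\ref{lem:van}(2).

Let $j\geq1$. We first determine $\sigma$. Let $B\cong V^m$ be the group of
permutations which agree on each $V$-orbit with some element of $V$. It is a
normal $p$-subgroup of $N_G(V)$, so $O_p(W)=1$ forces $B\cap H=V$. Let
$\lambda$ be the finest member of $\sigma\cup\{\hat1\}$ on whose blocks $V$
acts transitively, and let $\lambda'$ be the next finer member of
$\sigma\cup\{\hat0\}$. Let $O\subsetneq N$ be the union of one $V$-orbit of
blocks of $\lambda'$. Suppose that $v\in V$ preserves a block of $\lambda$,
and hence all of them. Let $g\in B$ act as $v$ on $O$ and trivially elsewhere.
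Then $g$ preserves each block of $\lambda$, so it fixes $\lambda$ and all
coarser partitions. It also fixes every $V$-invariant refinement of
$\lambda'$. Thus $g\in B\cap H=V$. Since $g$ has fixed points, $g=1$, and so
$v=1$.

Hence $V$ permutes the blocks of $\lambda$ simply transitively, and in
particular $\lambda\in\sigma$. Identify $N$ with $V\times M$, $|M|=m$, so that
these blocks are the sets $\{v\}\times M$. The stabilizer of $\lambda$ in
$N_G(V)$ is $(V\rtimes\GL(V))\times\mathrm{Sym}(M)$. The members of $\sigma$
finer than $\lambda$ correspond to a chain $\sigma'$ of proper partitions of
$M$, with stabilizer $H'\leq\mathrm{Sym}(M)$, say. The coarser members
correspond to a flag of proper nonzero subspaces of $V$. Then $W$ is the
product of $H'$ with the stabilizer of the flag. The stabilizer of a nonempty
flag has a nontrivial unipotent radical, so the flag is empty. Therefore
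\[
W=H'\times\GL_j(\F_p),\qquad O_p(H')=1,\qquad|\sigma'|=\ell-1.
\]
Let $b$ be the number of blocks of the finest member of
$\sigma'\cup\{\hat1\}$. Since $\sigma$ lies in $K$,
\[
p^jb\leq k<p^jm-Q.
\]
We have $Q\geq p^j$, and $Q\geq2^{j+1}$ if $p=2$. So $b\leq m-2$, and
$b\leq m-3$ if $p=2$. Lemma \ref{lem:tree} now gives
\begin{equation}\label{eq:rank}
\ell-1+\rk_pH'\leq m-3,
\end{equation}
and \eqref{eq:goal} follows from Lemma \ref{lem:van}(3).

If $j+m-3\geq2$, Theorems \ref{thm:fix} and \ref{thm:sull} show that $Y^V$ is
simply connected, and that its homotopy groups are $\Z_{(p)}$-modules which
vanish below degree $j+m-3$. The obstructions for \eqref{eq:pair} lie in the
groups \eqref{eq:goal} with $\mathcal A=\pi_i(Y^V)$, so the map extends.

Since $m\geq b+2\geq3$ when $j\geq1$, the only remaining case is $j=1$, $m=3$.
By \eqref{eq:rank}, $\ell=1$ and $p\nmid|W|$. So $E^{>V}$ is empty, and we
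must show that two $W$-maps from the free contractible complex $E^V$ to $Y^V$
are $W$-homotopic. Here $Y^V$ is a $K(\pi,1)$ with $\pi$ a finitely generated
pro-$p$ group, and it has the $W$-fixed point $\kappa(\lambda)$. The homotopy
classes of such maps are the $\pi$-conjugacy classes of splittings of
$\pi\rtimes W\to W$. There is only one, by the profinite Schur--Zassenhaus
theorem \cite[\S2.3]{RZ10}. This proves the claim.

\smallskip
It remains to assemble the primes. Choosing a $G$-map $EG\to E$ and
evaluating, we obtain from the claim a $G$-map $EG\times CK\to\Pi^\wedge_p$
which extends the completed projection. Together these give a $G$-map to
$\prod_{p\leq n}\Pi^\wedge_p$, which we lift to $\Pi$ relative to
$EG\times K$. Let $\mathcal F$ be the homotopy fibre of
$\Pi\to\prod_{p\leq n}\Pi_p^\wedge$. For a finitely generated abelian group
$A$, multiplication by $n!$ is invertible on the kernel and on the cokernel of
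$A\to\prod_{p\leq n}A\otimes\Z_p$. Hence it is invertible on each
$\pi_i\mathcal F$. Also $\pi_i\mathcal F=0$ for $i<n-4$, so $\mathcal F$ is
simply connected. The obstructions to lifting lie in
\[
H^{i+1}_G(CK,K;\pi_i\mathcal F)=H^{i+1}(CK,K;\pi_i\mathcal F)^G,
\qquad i\geq n-4,
\]
and these groups vanish because $\dim CK<n-3$. The lift is a filling.
\end{proof}

\subsection{Comments on the conditions}

None of (I), (II), (III) can be dropped from part (a). Without (III), single
linkage works for every $k$. Without (II), one can alter single linkage at one
representative of each orbit on which it is trivial, and extend by (I).
Without (I), formula \eqref{eq:scheme} works for all $k\leq n-2$, because $K$
then has dimension at most $n-4$ and is null-homotopic in $\Pi$. The
arithmetic thus enters through the weakest level of functoriality considered
in \cite{CM08}.

\section{Metric stability and convergence of the new schemes}\label{sec:stab}

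The schemes \eqref{eq:scheme} stay close to truncated single linkage. With
$k=n-Q-1$, the truncation affects only the lowest $Q$ of the $n-1$ merge
heights. Let $d_x$ be the distance matrix of $x$. As in
\cite[Section 5]{CM08}, $R(x)$ is the Hausdorff distance from $x$ to $Z$, and
$d_{\mathcal{GH}}$ is the least distortion of a correspondence.

\begin{Theorem}\label{thm:stab}
Let $k<n-Q$ and $\delta>0$. The scheme \eqref{eq:scheme} on a metric space $Z$
has the following properties.
\begin{enumerate}
\item (Agreement) $\|u_x-\varepsilon_x^k\|_\infty\leq\delta\sep(x)$, and
$u_x=\varepsilon^k_x$ unless
$\max\varepsilon_x^k-\min\varepsilon_x^k<\delta\sep(x)$.
\item (Stability)
$\|u_x-u_{x'}\|_\infty\leq\|d_x-d_{x'}\|_\infty+\delta(\sep(x)+\sep(x'))$.
\item (Convergence) Suppose that $Z$ is a disjoint union of at most $k$
compact path connected sets $Z_\alpha$, $\alpha\in A$, and that $R(x)$ is less
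than half the least distance between two of them. Let $\varepsilon_A$ be the
single linkage dendrogram of the components, as in
\cite[Theorem 5.1]{CM08}. Then
\[
d_{\mathcal{GH}}\bigl((N,u_x),(A,\varepsilon_A)\bigr)\leq2(1+\delta)R(x).
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
When $|y|\leq\eta$, both $u_x$ and $\varepsilon^k_x$ take values in
$[t,t+\eta]$. This gives (1), and (2) follows from Example \ref{ex:sl}. For
(3), let $\alpha(a)$ be the component containing $x_a$. The proof of
\cite[Theorem 5.1]{CM08} shows that $\alpha$ is onto and that
\[
0\leq\varepsilon_x(a,b)-\varepsilon_A(\alpha(a),\alpha(b))\leq2R(x).
\]
As $|A|\leq k$, it follows that $\sep(x)\leq t(x)\leq2R(x)$. So the same
inequalities hold for $\varepsilon^k_x$. Now apply (1) to the correspondence
$\{(a,\alpha(a))\}$.
\end{proof}

\section{Functoriality over $\Miso$, and low dimensions}\label{sec:iso}

We turn to the category $\Miso$ of finite metric spaces and isometries from
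\cite{CM08}. On $n$-point spaces, a clustering functor which preserves
underlying sets is an assignment $D\mapsto u_D$, defined for metrics $D$ on
$N$, which satisfies (I). Conditions (II) and (IV) make sense unchanged.
Condition (III) cannot hold, since symmetry forces a trivial output on an
equilateral space. We replace it by
\begin{description}
\item[(III$'$)] $u_D$ is nontrivial whenever $(N,D)$ has no isometry other
than the identity.
\end{description}

\begin{Theorem}\label{thm:iso}
If $k<n-Q$, there is a functor on $n$-point metric spaces satisfying (II),
(III$'$) and (IV). If $n\geq5$, $Q$ is prime and $k\geq n-Q$, there is no such
functor, and there is no $k$-admissible scheme on $\R^d$ for any $d\geq2n$.
\end{Theorem}

\begin{proof}
For existence use \eqref{eq:scheme}. Define $c$ on the open set of metrics
without symmetry, where $G$ acts freely, and let $\eta(D)$ be $\delta$ times
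the smaller of $\sep(D)$ and the distance from $D$ to the complement of this
set. Where $\eta=0$, use the first formula. Continuity at these points follows
from $\|u-\varepsilon^k\|_\infty\leq\eta$. The other conditions are checked as
before.

Now let $Q=p$ be prime, $n=pm\geq5$ and $k\geq n-p$. Then $p\geq5$. Take
$V=\F_p$ and $\Gamma$ as in Example \ref{ex:sphere}. By \eqref{eq:blocks},
$\Gamma\subseteq K$, and $C\Gamma$ has dimension $m-1$. Let $S$ be a sphere of
the odd dimension $s=n-m-1$, with a free linear action of $V$.

\smallskip
\noindent{\bf Claim:} no $V$-map $S\times C\Gamma\to\Pi$ restricts to the
projection on $S\times\Gamma$.

\smallskip
Suppose one does. We use coefficients in $\F_p$. A generator $\omega$ of
$H^s(V)$ is nonzero on the lens space $S/V$. If $m=1$, then $\omega$ vanishes
in $H^s_V(\Pi)$, since $\Pi$ is free and has dimension $s-1$; this is a
contradiction. If $m\geq2$, choose $\xi\in H^{m-2}(\Pi^V)$ which is nonzero on
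the reduced fundamental class of $\Gamma$. The pair $(\Pi,\Pi^V)$ has only
free cells, of dimension at most $n-3$. So
$\omega\times\xi\in H_V^{n-3}(\Pi^V)$ extends to $\Pi$. Its pullback to
$S/V\times\Gamma$ then extends over $S/V\times C\Gamma$, and so has the form
$\omega'\times1$. Evaluating on the reduced fundamental class of $\Gamma$
gives $\omega=0$ on $S/V$. This proves the claim.

For $d\geq2n$ there is a $V$-map $S\to\St$. A $k$-admissible scheme on $\R^d$
would therefore contradict the claim, by the construction of $f$ in
Proposition \ref{prop:red}.

Suppose finally that a functor as in the statement exists. For $y\in C\Gamma$
let $D_y(a,b)=|T_y(e_a-e_b)|$, with $e^{L/n}\geq2\rho\sqrt n$. These metrics
are $V$-invariant and satisfy strict triangle inequalities. Any sufficiently
small perturbation of $D_y$ is thus a metric for which $\lambda$ is
$\rho$-separated whenever $t_\lambda\geq1/n$. We remove all symmetries by two
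perturbations in $\R^{\binom n2}$.

First consider a transposition $(a\,b)$. It fixes $D$ when $D(a,z)=D(b,z)$ for
all $z\neq a,b$. Since $p\geq5$, each $V$-orbit contains a point $z\neq a,b$
for which $\{a,z\}$ and $\{b,z\}$ are not translates of one another. On
$V$-invariant vectors the $m$ resulting equations are independent. The family
$D_y$ is piecewise smooth of dimension $m-1$. After adding a small generic
$V$-invariant vector, no member of it is fixed by a transposition.

Next, an involution with $r\geq2$ two-cycles fixes a subspace of
$\R^{\binom n2}$ of codimension $r(n-r-1)\geq2n-6$. An element of odd prime
order moves at least $3n-6$ pairs, and so fixes a subspace of codimension at
least $2n-4$. Both codimensions exceed $n-2$, which is the dimension of the
free $V$-complex $S\times C\Gamma$. By general position, a small
$V$-equivariant perturbation of $(e,y)\mapsto D_y$ misses all these subspaces,
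and it still misses those of the transpositions.

By (III$'$), the shapes of the outputs define a $V$-map
$S\times C\Gamma\to\Pi$. The straight line homotopies of Proposition
\ref{prop:red} turn it into a map excluded by the claim.
\end{proof}

The integers $n$ for which $Q$ is prime have density one. Indeed, for each $B$
almost every $n$ has a prime factor greater than $B$, while the upper density
of those $n$ for which $2n$ is divisible by a nonprime prime power greater
than $B$ tends to zero as $B\to\infty$.

Our last result shows that Theorem \ref{thm:main}(a) does need the dimension
to be large.

\begin{Theorem}\label{thm:plane}
Let $n\geq5$. A scheme on $\R^2$ satisfying (I), (II) and (III) exists if and
only if $n$ is composite.
\end{Theorem}

\begin{proof}
Such a scheme exists exactly when there is a $G$-map $f:F(\R^2,n)\to\Pi$: take
shapes in one direction, and put $u_x=\sep(x)(1+h_{f(x)})$ in the other.

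If $n=p$ is prime, $\Pi$ is a free $\Z/p$-complex of dimension $p-3$. But
$H^i(\Z/p;\F_p)\to H^i_{\Z/p}(F(\R^2,p);\F_p)$ is injective for $i\leq p-1$,
by a computation going back to F.~Cohen \cite[Theorem 6.1]{BLZ15}. Taking
$i=p-2$ rules out $f$.

For composite $n$ we use a transfer argument, in the spirit of \cite{Oza87},
in the stable range of \cite{KW07}. For each prime $p\leq n$, a Sylow
$p$-subgroup $G_p$ fixes a vertex of $\Pi$, namely the partition into the
cycles of a central element of order $p$. Choose integers $a_p$ with
$\sum a_p[G:G_p]=1$. The corresponding combination of the transfers
$\mathbb S\to\Sigma^\infty(G/G_p)_+\to\Sigma^\infty\Pi_+$ is a map of spectra
with $G$-action. Its composite with $\Sigma^\infty\Pi_+\to\mathbb S$ has
degree one, and so is an equivalence. Hence the latter map has a section.

Consequently there is a $G$-map from $EG$ to the homotopy fibre $\mathcal G$
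of $\Omega^\infty\Sigma^\infty\Pi_+\to\Omega^\infty\mathbb S$ over the unit.
Forgetting the action, the natural $G$-map $\Pi\to\mathcal G$ is the
stabilization $\Pi\to\Omega^\infty\Sigma^\infty\Pi$, which is
$(2n-7)$-connected by Freudenthal's theorem. The space $F(\R^2,n)$ retracts
equivariantly onto a free complex of dimension $n-1$ \cite{BZ14}, and
$n-1\leq2n-7$ since $n\geq6$. So the map $F(\R^2,n)\to EG\to\mathcal G$ lifts
to $\Pi$.
\end{proof}

\section{Discussion}\label{sec:disc}

The uniqueness theorem of \cite{CM08} leaves no alternative to single linkage
under full functoriality. Keeping only order independence and continuity, we
have found that its worst failure can be removed, that the price is the loss
of the guarantee for partitions with $n-Q$ or more blocks, and that no lower
price is possible. For a prime power $n$ in high dimension, every continuous
order independent method reports no clusters at all on some data set.

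Several questions remain. When $Q$ is not prime, our proof gives no explicit
dimension in Theorem \ref{thm:main}(a), and we do not know whether the
threshold persists over $\Miso$. The fillings come from obstruction theory, so
we offer no efficient algorithm for them, and Theorem \ref{thm:stab}(2) is a
Lipschitz bound only up to an additive error. It would be interesting to have
an explicit formula even for six points.

\end{document}
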